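# Closed Forms for Entropy Partial Transport with Tree Metrics: An Inverse Ackermann Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

Entropy partial transport (EPT) compares measures of unequal mass, at a scale set by a multiplier $\lambda$. On a tree with $n$ nodes, Le and Nguyen approximate it by a closed form: a weighted $\ell_1$ distance between $n$ features of the measures, where only the coefficients depend on $\lambda$. In this work, we determine how accurate any formula of this kind can be. With $N\ge n$ arbitrary features, the best distortion achievable on all $n$-node trees, for all $\lambda$ at once, is
$$\Theta\Big(\log\frac{N}{N-n+1}+\alpha(N,n)\Big),$$
where $\alpha$ is the inverse Ackermann function. Thus $n$ features give $\Theta(\log n)$, no linear number of features gives bounded distortion, and $O(n\log^*n)$ features do. The lower bound already holds on a path with unit edges. The matching closed forms are explicit and negative definite, and their guarantees do not depend on the edge lengths. We also show that tree-sliced variants need $\Omega(\log n)$ slices for bounded distortion, however their edges are reweighted.

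## 1 Introduction

Optimal transport (OT) compares two measures through the cost of moving one onto the other. When the total masses differ, some mass must be left unmatched. Partial transport [3] prescribes how much is moved. Entropy transport [15] and the generalized Wasserstein distance [18] instead charge for what is left. This charge sets a scale: mass is moved over short distances, and is discarded when the distance is long.

On a tree, balanced OT is a weighted $\ell_1$ distance between subtree masses [8, 14]. Le and Nguyen [12] brought this advantage to the unbalanced setting. They introduced *entropy partial transport* (EPT), and relaxed its dual to obtain a negative definite closed form. Their formula uses the same $n$ features for every multiplier $\lambda$. This matters because $\lambda$ is not known in advance: the value corresponding to a prescribed transported mass depends on the two measures [12, Theorem 3.1]. However, their formula can be wrong by a factor of order $n$.

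In this work, we ask how far it can be improved by choosing better features, or more of them, while still sharing the features among all $\lambda$. There are three contributions.

- We prove a lower bound for every closed form with $N$ features, linear or not. It shows that bounded distortion is impossible with $O(n)$ features, although $2n$ features suffice for any single $\lambda$.
- We construct closed forms attaining this bound up to a universal constant, on every tree and for every $N\ge n$. Once $N/n$ exceeds a universal constant, the same features also serve every Lipschitz weight function.
- We show that features which are masses of sets, as in [12] and its tree-sliced variants, are strictly weaker. Bounded distortion requires $\Omega(n\log n)$ of them.

## 2 Preliminaries

Let $\mathcal T$ be a tree with node set $V$, $|V|=n$, positive edge lengths $\ell_e$, and path metric $d_{\mathcal T}$. Measures are supported on $V$, and we write $\langle f,\xi\rangle=\sum_xf(x)\xi(x)$. The path $1,\dots,n$ with unit edges is denoted by $P_n$.

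We use the metric case of EPT, with both weight functions equal to a nonnegative 1-Lipschitz function $w$. The constant $b$ of [12] is scaled to 1. For $\lambda\ge0$ and nonnegative measures $\mu,\nu$,
$$\mathrm{ET}_\lambda(\mu,\nu):=\min_\gamma\ \langle w,\mu-\gamma_1\rangle+\langle w,\nu-\gamma_2\rangle+\int(d_{\mathcal T}-\lambda)\,d\gamma,$$
where $\gamma\ge0$ has marginals $\gamma_1\le\mu$ and $\gamma_2\le\nu$.

We call a nonnegative 1-Lipschitz function $\rho$ a *penalty*, and set
$$\mathbb L_\rho:=\{f\in\mathbb R^V:\ |f|\le\rho,\ f\text{ is 1-Lipschitz}\},\qquad\|\xi\|_\rho:=\max_{f\in\mathbb L_\rho}\langle f,\xi\rangle.$$
By the dual formula [12, Corollary 3.5], the EPT distance is
$$\mathrm{ET}_\lambda(\mu,\nu)+\tfrac\lambda2[\mu(V)+\nu(V)]=\|\mu-\nu\|_\rho,\qquad\rho=w+\tfrac\lambda2.$$
Taking $w=0$ and varying $\lambda$ gives the *constant penalties* $\rho\equiv t>0$.

Choose a root $r$, and let $\Lambda_e$ be the subtree below the edge $e$. The regularization of [12, Proposition 3.8] replaces the EPT distance by
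$$\sum_e\ell_e|\mu(\Lambda_e)-\nu(\Lambda_e)|+\rho(r)|\mu(V)-\nu(V)|.\tag{1}$$
An optional parameter there changes only the last coefficient. We study all formulas of this shape.

**Definition 2.1 (Closed form).** A *closed form with $N$ features* consists of arbitrary maps $\Phi_1,\dots,\Phi_N:\mathbb R_+^V\to\mathbb R$, independent of the penalty, and coefficients $a_i(\rho)\ge0$. It has *distortion $K$* on a family of penalties if
$$\|\mu-\nu\|_\rho\le\sum_{i=1}^Na_i(\rho)\,|\Phi_i(\mu)-\Phi_i(\nu)|\le K\|\mu-\nu\|_\rho\tag{2}$$
for all $\mu,\nu$ and all $\rho$ in the family. We write $K(\mathcal T,N)$ for the infimum of the distortions achievable on the constant penalties.

For integers $y\ge0$, let $A_1(y)=2^y$, and let $A_{k+1}(y)$ be the result of applying $A_k$ to 1 a total of $y$ times. Each $A_k$ is strictly increasing, and $A_{k+1}(y)\ge A_k(y)>y$. Moreover,
$$A_{k+1}(y+1)=A_k(A_{k+1}(y)),\qquad A_{k+1}(y)\ge A_k(y+1)\ \text{ for }y\ge3.\tag{3}$$
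Define
$$\alpha_k(n):=\min\{y:A_k(y)\ge n\},\qquad\alpha(N,n):=\min\{k\ge1:\alpha_k(n)\le4\lceil N/n\rceil\}.$$
Thus $\alpha_1(n)=\lceil\log_2n\rceil$ and $\alpha_2(n)=\log^*n$. Up to an additive constant, $\alpha(N,n)$ is Tarjan's inverse Ackermann function [22]. It tends to infinity with $n$ when $N/n$ is bounded.

## 3 Closed Forms for EPT with Tree Metrics

Formula (1) is exact when $w=w(r)+d_{\mathcal T}(r,\cdot)$, because the constraint on $f$ at the root then implies the constraint $|f|\le\rho$ everywhere.

For constant penalties, its features have distortion at least $n/2$ on $P_n$, whatever the root and the coefficients. Indeed, let $t=1$. Each of $\delta_r$ and $\delta_x-\delta_{x+1}$ has norm 1 and is detected by just one feature, so every coefficient is at least 1. The Dirac mass farthest from $r$ also has norm 1, and at least $n/2$ features equal 1 on it.

Our main result gives the best possible improvement.

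**Theorem 3.1 (Features versus distortion).** *There is a universal constant $C$ such that, for all $N\ge n\ge2$ and every tree $\mathcal T$ with $n$ nodes,*
$$K(P_n,N)\ge\frac{\Psi}{300}\quad\text{and}\quad K(\mathcal T,N)\le C\,\Psi,\qquad\text{where }\Psi:=\log_2\frac N{N-n+1}+\alpha(N,n).$$

The theorem is deduced in §A.10 from the results of §3.1 and §3.2. Some special cases follow.

| Number of features | Optimal worst-case distortion |
|---|---|
| $n$ | $\Theta(\log n)$ |
| $n+\lceil n/\log n\rceil$ | $\Theta(\log\log n)$ |
| $2n$ | $\Theta(\alpha(n,n))$ |
| $n\,\alpha_k(n)$, for fixed $k$ | $\Theta(1)$ |

### 3.1 Lower Bounds on a Path

We first observe that nonlinear features do not help.

**Lemma 3.2.** *If (2) holds on a family of penalties, then it also holds with the same coefficients for some linear features $\Phi_i=\langle g_i,\cdot\rangle$.*

See §A.1 for the proof. In particular, finite distortion requires $N\ge n$.

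Fix such linear features on $P_n$, and write
$$|g|_1:=\sum_x|g(x)|,\qquad\operatorname{var}(g):=\sum_x|g(x+1)-g(x)|.$$
Summing the upper bound in (2) over the differences $\delta_x-\delta_{x+1}$, and over the masses $\delta_x$, gives two budgets:
$$\sum_ia_i(t)\operatorname{var}(g_i)\le Kn,\qquad\sum_ia_i(t)|g_i|_1\le Ktn.\tag{4}$$
We test these budgets with signed measures that oscillate at a given scale and are invisible to a prescribed set of features.

**Lemma 3.3 (Test measures).** *Let $1\le s\le n/2$ be an integer, and let $U$ be a set of at most $n/(8s)$ indices. There is $\xi\in\mathbb R^n$ such that*

*i) $\langle g_i,\xi\rangle=0$ for $i\in U$;*

*ii) $\|\xi\|_t\ge n/16$ for $t\ge s$;*

*iii) $|\langle g,\xi\rangle|\le\min\{\operatorname{var}(g),|g|_1/s\}$ for every $g\in\mathbb R^n$.*

See §A.2 for the proof. When $N$ is close to $n$, the two extreme penalties already conflict.

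**Proposition 3.4 (Logarithmic bound).** *If a closed form on $P_n$ with $N$ features has distortion $K$ on the two penalties $t=1$ and $t=n$, then*
$$\log_2\frac N{N-n+1}\le69K.$$

See §A.3 for the proof.

For larger $N$, the penalty must be chosen after inspecting the features. Define the *range* of a nonzero feature by
$$r_i:=|g_i|_1/\operatorname{var}(g_i)\in(0,\infty].$$
By (4), only features whose range lies roughly between $s$ and $t$ can detect the test measure of scale $s$ under penalty $t$. If few features have range in the upper part of this interval, we can put them all in $U$. The lower part must then consume a fixed share of the budget. The next lemma arranges this for many disjoint intervals of ranges and a single penalty.

**Lemma 3.5 (A chain of scales).** *Let $k\ge1$ and $z\ge5$ be integers, and let $\pi$ be a measure on $(0,\infty]$ of total mass at most $z$. There are integers $z=\sigma_0<\dots<\sigma_k\le A_{2k}(z)$ such that*
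$$\sigma_{j+1}\ge\sigma_j^3\quad\text{and}\quad\pi\big([\sigma_{j+1},\sigma_k)\big)\le\sigma_j^{-3}\qquad(0\le j<k).$$

See §A.4 for the proof.

**Theorem 3.6 (Inverse Ackermann bound).** *If a closed form on $P_n$ with $N$ features has distortion $K$ on the constant penalties $t\in[1,n]$, then $\alpha(N,n)\le195K$.*

See §A.5 for the proof. Both lower bounds use only $t\ge1$. After rescaling the path, they therefore apply to any fixed constant weight $w$.

### 3.2 An Optimal Closed Form on Every Tree

The core of the construction concerns weighted sequences. Let $\ell_1,\dots,\ell_m>0$. For $F\in\mathbb R^m$ and a nonempty set $P\subset\{1,\dots,m\}$, let $F_P$ be the $\ell$-weighted mean of $F$ on $P$, and put
$$\operatorname{dev}_P(F):=\sum_{e\in P}\ell_e|F_e-F_P|,\qquad\operatorname{osc}_P(F):=\min_{z\in\mathbb R}\sum_{e\in P}\ell_e|F_e-z|.$$
Then $\operatorname{osc}_P\le\operatorname{dev}_P\le2\operatorname{osc}_P$.

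A *contrast* is a linear form in $F$ that vanishes on constants. A *$K$-formula* for $P$ is a nonnegative combination $S$ of absolute values of contrasts such that $\operatorname{dev}_P\le S\le K\operatorname{osc}_P$. A family of sets is *laminar* if any two members are nested or disjoint.

**Lemma 3.7 (Shared contrasts).** *For every $k\ge1$ and every laminar family of intervals in $\{1,\dots,m\}$, there are $O(m+m\alpha_k(m)/k)$ contrasts from which an $O(k)$-formula can be formed for each member.*

See §A.6 for the proof.

To obtain such a family from a tree, we first move its long edges slightly. A *$j$-component* is a connected component of the forest of edges of length at most $2^j$. A set of nodes is *median-closed* if it contains the median of any three of its members, that is, the node common to the three paths between them.

**Lemma 3.8 (Nested nets).** *There are a tree $\mathcal T'$ on $V$ with $d_{\mathcal T}\le d_{\mathcal T'}\le3d_{\mathcal T}$, and sets $V\supset B_j\supset B_{j+1}$ for $j\in\mathbb Z$, with the following properties in $\mathcal T'$.*

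*i) $B_j$ is median-closed and contains both ends of every edge longer than $2^j$.*

*ii) Every node is within distance $2^j/4$ of $B_j$.*

*iii) The sum of $|B_j\cap\mathcal C|$, over all $j$ and all $j$-components $\mathcal C$ with $|B_j\cap\mathcal C|\ge2$, is at most $64n$.*

See §A.7 for the proof.

A dual potential splits into its interpolation from $B_j$ and a remainder vanishing on $B_j$. By iii), the interpolations require only $O(n)$ features over all scales. The remainders lead to the problem solved in Lemma 3.7.

**Theorem 3.9 (Closed form for all penalties).** *There is a universal integer $C_0\ge1$ such that, for every $k\ge1$, every tree with $n$ nodes has a closed form with at most $C_0n(1+\alpha_k(n)/k)$ linear features and distortion $C_0k$ on the family of all penalties.*

See §A.8 for the proof. Smaller numbers of features are reached by contracting the tree.

**Proposition 3.10 (Contraction).** *For every tree $\mathcal T$ with $n\ge2$ nodes, there is a tree $\mathcal T'$ with $1\le n'\le3n/4$ nodes such that, for every $N'$,*
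$$K(\mathcal T,N'+n-n')\le K(\mathcal T',N')+2.$$

See §A.9 for the proof.

Each closed form $D_\rho$ obtained here is a weighted $\ell_1$ distance, and hence negative definite. Therefore $\exp(-\tau D_\rho)$ is a positive definite kernel for every $\tau>0$ [2, Theorem 3.2.2].

### 3.3 Tree-sliced Variants

The features in Theorem 3.9 include integrals of functions that vary gradually along the tree. Indicator functions cannot replace them.

**Proposition 3.11 (Masses of sets).** *Suppose that a closed form on $P_n$ has $N$ features of the form $\Phi_i(\mu)=\mu(S_i)$, and distortion $K$ on the constant penalties. Then*
$$N\ge\frac{n\lfloor\log_2n\rfloor}{512K^2}.$$

See §A.11 for the proof.

The tree-sliced variants of [12] average (1) over $n_s$ trees, sampled independently of $\lambda$. The subtrees of one rooted tree cut out fewer than $2n$ distinct nonempty subsets of the $n$ support points. Approximating EPT on $P_n$ with distortion $K$ therefore requires
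$$n_s\ge\frac{\lfloor\log_2n\rfloor}{1024K^2}.$$
This holds for any choice of trees, even if their edge lengths are refitted for each $\lambda$.

## 4 Discussion and Related Work

Sato et al. [20] compute unbalanced transport on a tree exactly, in time $O(n\log^2n)$ for each pair of measures and each penalty. Our lower bounds concern representations by features, and say nothing about running time. Le et al. [13] extend (1) to graphs. Yamada et al. [24] keep the subtree features fixed and learn their coefficients, which is the freedom allowed in Definition 2.1. Quadtree and wavelet features [11, 21] approximate balanced OT, with a loss logarithmic in the spread of the points. We know of no earlier lower bound for features shared among penalties.

For a single penalty, $\|\cdot\|_\rho$ is the norm of the Lipschitz-free space of a tree with some points identified. Godard [10] characterized the free spaces that embed isometrically into $L_1$. Freeman and Gartland [9] proved that free spaces of metric quotients of trees, including quasiconformal trees, are isomorphic to $L_1$-spaces. Thus $L_1$ approximation for one penalty is not new, and a constant penalty needs only $2n$ features (Remark A.1). The obstruction in Theorem 3.6 comes entirely from sharing them.

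Proposition 3.4 is related to the fact that $L_1$ and $BV$ are not characterized by the sizes of wavelet coefficients; see [6]. It applies to arbitrary, possibly redundant, systems. Its proof uses the alternation theorem of [4, 23].

Several other ideas are borrowed. The Ackermann hierarchy of block sizes in Lemma 3.7 comes from range queries [1, 5, 25]. Lemma 3.5 is in the spirit of the counting arguments for bounded-depth superconcentrators [7, 19], with distortion here playing the role of depth. Nets and partitions of unity are standard tools in Lipschitz extension; see [16] for trees. The contraction step follows Miller and Reif [17].

## 5 Conclusion

We have determined, up to a universal constant, the trade-off between the number of features and the distortion of closed forms for EPT on trees. With as many features as the formula of Le and Nguyen, the distortion can be reduced from order $n$ to order $\log n$. Twice as many features reduce it to inverse Ackermann order, and no constant multiple makes it bounded. These are worst-case results, and the constants have not been optimized. Unequal weight functions, and features combined by general monotone norms, remain to be studied.

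## Supplementary

The lower bounds are proved in §A.1–A.5 and the constructions in §A.6–A.9. They are combined in §A.10, and §A.11 treats masses of sets.

## A Detailed Proofs

### A.1 Proof for Lemma 3.2

Replace by zero every feature whose coefficients all vanish. Each remaining feature is Lipschitz on $\mathbb R_+^V$, by the upper bound in (2). Rademacher's theorem gives an interior point $\mu_0$ at which all $N$ features are differentiable. Put $g_i=\nabla\Phi_i(\mu_0)$. For any $\xi\in\mathbb R^V$, apply (2) to $\mu_0+\varepsilon\xi$ and $\mu_0$, divide by $\varepsilon$, and let $\varepsilon\downarrow0$. ∎

### A.2 Proof for Lemma 3.3

Take $M=\lfloor n/(2s)\rfloor\ge n/(4s)$ disjoint blocks of $2s$ consecutive nodes. Let $\psi_q$ equal $1/s$ on the first half of block $q$, $-1/s$ on its second half, and zero elsewhere. Its partial sums lie in $[0,1]$ and return to zero at the end of the block. Summation by parts and the bound $|\psi_q|\le1/s$ give
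$$\sum_q|\langle g,\psi_q\rangle|\le\min\{\operatorname{var}(g),|g|_1/s\}.\tag{5}$$

On each half-block, consider the tent with values $\min\{x-\frac12,s+\frac12-x\}$ for $1\le x\le s$. Its mean is at least $s/4$, its maximum is at most $s/2$, and its end values are $1/2$. Any sum of these tents with signs $\pm1$ therefore belongs to $\mathbb L_t$ for $t\ge s$. Choosing the signs appropriately yields
$$\Big\|\sum_qc_q\psi_q\Big\|_t\ge\frac s2\sum_q|c_q|.\tag{6}$$

For $\xi=\sum_qc_q\psi_q$, condition i) imposes at most $M/2$ homogeneous linear equations on $c$. Take a vertex of the section of $[-1,1]^M$ defined by these equations. At least $M/2\ge n/(8s)$ of its coordinates equal $\pm1$. Now (6) gives ii), and (5) gives iii). ∎

### A.3 Proof for Proposition 3.4

We use the following theorem [4]; see also [23]. *Every subspace of $\mathbb R^n$ of dimension $u\ge1$ contains a vector $F$ with $\max_x|F_x|=1$ and $F_{x_j}=(-1)^j$ for some $x_1<\dots<x_u$.*

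Put $m=N-n$, $a_i=a_i(n)$ and $b_i=a_i(1)$. Let $s\in\{1,2,4,\dots\}$ satisfy $s\le n/(16(m+1))$, and set $U_s=\{i:a_i>sb_i\}$. We claim that
$$\frac n{16}\le\sum_{i\notin U_s}\frac{a_i}s|g_i|_1+\sum_{i\in U_s}sb_i\operatorname{var}(g_i).\tag{7}$$

*Case 1: $|U_s|\le n/(8s)$.* Apply Lemma 3.3 with $U=U_s$, and then (2) with $t=n$. The first sum in (7) is at least $n/16$.

*Case 2: $|U_s|>n/(8s)$.* Consider the signed measures of total mass zero annihilated by every $g_i$ with $i\notin U_s$. They form a space of dimension
$$u\ge n-1-(N-|U_s|)=|U_s|-(m+1)>\frac n{16s}.$$
Apply the quoted theorem to their vectors of partial sums. We obtain $\xi$ in this space whose partial sums lie in $[-1,1]$ and take $u$ alternating values $\pm1$. These sums start and end at zero, so $|\xi|_1\ge2u$. Summation by parts gives $|\langle g,\xi\rangle|\le\operatorname{var}(g)$.

Since $\frac12\operatorname{sign}\xi\in\mathbb L_1$, inequality (2) with $t=1$ gives $u\le\sum_{i\in U_s}b_i\operatorname{var}(g_i)$. The second sum in (7) is thus at least $n/16$.

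Let $J$ be the number of admissible values of $s$. For each $i$, geometric summation gives
$$\sum_{s:\,a_i\le sb_i}\frac{a_i}s\le2b_i,\qquad\sum_{s:\,sb_i<a_i}sb_i\le2a_i.$$
Summing (7) over $s$ and using (4), we get $Jn/16\le4Kn$. Also $n/(m+1)<16\cdot2^J$, so $N/(m+1)\le2^{J+5}$. As $K\ge1$,
$$\log_2\frac N{m+1}\le64K+5\le69K.\qquad∎$$

### A.4 Proof for Lemma 3.5

We use induction on $k$. For $k=1$, take $\sigma_1=z^3\le A_2(z)$.

Assume the statement for $k$ and all $z$. Put $z_0=z^3$ and $z_{p+1}=A_{2k}(z_p)$. Among the disjoint intervals $[z_p,z_{p+1})$ with $0\le p<z^4$, one has mass at most $z^{-3}$. The induction hypothesis, applied with $z_p\ge z$, gives a chain that starts at $z_p$ and ends no later than $z_{p+1}$. Prepending $z$ gives a chain with $k+1$ steps that satisfies both inequalities.

It remains to bound its last term. Since $z_0\le A_{2k+1}(z^3)$, (3) gives $z_p\le A_{2k+1}(z^3+p)$ for every $p$. For $z\ge5$, we have $z^3+z^4\le A_2(z-1)\le A_{2k+2}(z-1)$. The last term is therefore at most
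$$A_{2k+1}(z^3+z^4)\le A_{2k+1}(A_{2k+2}(z-1))=A_{2k+2}(z).\qquad∎$$

### A.5 Proof for Theorem 3.6

Discard zero features. Put $L=\lceil64K\rceil\le65K$ and $y=4\lceil N/n\rceil$. Suppose, for a contradiction, that $n\ge A_{2L}(y+L)$.

Apply Lemma 3.5 to $\pi=\frac1n\sum_i\delta_{r_i}$, with $z=y+L$ and $k=L$. The resulting chain satisfies $L\le\sigma_0<\dots<\sigma_L\le n$. Fix the penalty $t=\sigma_L/L\in[1,n]$, and write $a_i=a_i(t)$.

For $0\le j<L$, set
$$s=\sigma_j^2,\qquad U=\{i:\sigma_{j+1}\le r_i<\sigma_L\}.$$
Then $s\le\sigma_{j+1}/L\le t\le n/2$ and $|U|\le n\sigma_j^{-3}\le n/(8s)$. Lemma 3.3 provides $\xi$ such that
$$\frac n{16}\le\sum_{i\notin U}a_i|\langle g_i,\xi\rangle|.$$
Two groups of terms in this sum are small.

- If $r_i<\sigma_j$, then $|\langle g_i,\xi\rangle|\le|g_i|_1/\sigma_j^2\le\operatorname{var}(g_i)/L$.
- If $r_i\ge\sigma_L$, then $|\langle g_i,\xi\rangle|\le\operatorname{var}(g_i)\le|g_i|_1/(Lt)$.

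By (4), each group contributes at most $Kn/L\le n/64$. Consequently,
$$\sum_{i:\ \sigma_j\le r_i<\sigma_{j+1}}a_i\operatorname{var}(g_i)\ge\frac n{32}.$$
These $L$ sets of indices are disjoint, and the coefficients $a_i$ are the same for every $j$. Hence (4) gives $L\le32K$, a contradiction.

By (3), we conclude that $n<A_{2L}(y+L)\le A_{3L}(y)$. Thus $\alpha(N,n)\le3L\le195K$. ∎

### A.6 Proof for Lemma 3.7

We repeatedly use a *composition rule*. Suppose that $P$ is partitioned into sets $P_u$ with $K$-formulas $S_u$. Give the index $u$ the weight $\sum_{e\in P_u}\ell_e$, and let $S'$ be a $K'$-formula for the set of these indices. Then
$$\sum_uS_u(F)+S'\big((F_{P_u})_u\big)$$
is a $(K+K')$-formula for $P$. The lower bound is the triangle inequality. For the upper bound, both $\sum_u\operatorname{osc}_{P_u}(F)$ and the oscillation of the vector of means are at most $\operatorname{osc}_P(F)$.

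Singletons have the formula $0$. Any $P$ has the 2-formula $\operatorname{dev}_P$, which uses $|P|$ contrasts.

*Step 1: $m-1$ contrasts give 18-formulas for all prefixes.* Put $W_e=\ell_1+\dots+\ell_e$, $W_0=0$, and
$$M_e=W_e^{-2}\sum_{i\le e}(W_i^2-W_{i-1}^2)F_i.$$
For $e\ge2$, define
$$D_e=F_e-M_{e-1},\qquad p_e=1-\frac{W_{e-1}^2}{W_e^2}\le\frac{2\ell_e}{W_e},\qquad\beta_e=\frac{3\ell_eW_{e-1}}{W_e}.$$
Then $F_1=M_1$, $M_e-M_{e-1}=p_eD_e$, and $F_e-M_e=(1-p_e)D_e$. For $P=\{1,\dots,q\}$, telescoping gives
$$\operatorname{osc}_P(F)\le\sum_{i\le q}\ell_i|F_i-M_q|\le\sum_{e=2}^q\big[\ell_e(1-p_e)+W_{e-1}p_e\big]|D_e|\le\sum_{e=2}^q\beta_e|D_e|.$$
Conversely, $\beta_e\le3\ell_e$ and $\beta_e/W_{e-1}^2=3(1/W_{e-1}-1/W_e)$. Therefore
$$\sum_{e=2}^q\beta_e|D_e|\le3\sum_{i\le q}\ell_i|F_i|+3\sum_{i\le q}\frac{W_i^2-W_{i-1}^2}{W_i}|F_i|\le9\sum_{i\le q}\ell_i|F_i|.$$
Subtracting a constant from $F$ does not change the $D_e$. Hence $2\sum_{e=2}^q\beta_e|D_e|$ is an 18-formula for $P$. Suffixes are treated symmetrically.

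*Step 2: any $q$ intervals have $O(k)$-formulas using $O(m(k+\alpha_k(m))+kq)$ contrasts.* For $0\le j\le J:=\lceil\log_2m\rceil$, the *blocks of level $j$* are the nonempty sets $\{1,\dots,m\}\cap(u2^j,(u+1)2^j]$, with $u$ an integer.

Let $\Gamma_0$ be the set of positive integers, and let $\Gamma_i$ be the set of values of $A_i$ for $i\ge1$. These sets decrease with $i$ and all contain 1. For $j\in\Gamma_k$, put $p(j)=0$. For $j\in\Gamma_i\setminus\Gamma_{i+1}$ with $i<k$, let $p(j)$ be the largest element of $\Gamma_{i+1}$ below $j$. At most $k+1$ iterations of $p$ take any level to zero.

The successor of $u\in\Gamma_{i+1}$ in that set is $2u$ if $i=0$, and $A_i(u)$ otherwise. So, for each $i<k$, at most $u$ elements $j\in\Gamma_i\setminus\Gamma_{i+1}$ have $p(j)=u$. It follows that
$$\sum_{j=1}^J2^{-p(j)}\le1+\alpha_k(m)+k\sum_{u\ge1}u2^{-u}=1+\alpha_k(m)+2k.\tag{8}$$

In each block of level $j\ge1$, apply Step 1 in both directions to the means of its sub-blocks of level $p(j)$. Level $j$ uses at most $2m2^{-p(j)}$ contrasts, so (8) bounds the total. Call a union of the first few, or the last few, of these sub-blocks a *run*. The whole block is a run. By composition and induction along $p$, every run has an $18(k+1)$-formula.

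A prefix of a level-$j$ block is a run followed by a proper prefix of a level-$p(j)$ block, either of which may be empty. Suffixes behave symmetrically. An interval with at least two elements consists of a suffix and a prefix of the two halves of the smallest block containing it. It is therefore a disjoint union of at most $2k+2$ runs or singletons. One more composition, using at most $2k+2$ contrasts, gives its formula.

*Step 3: laminar families.* Add all singletons to the family. Being laminar, it has at most $2m$ members. Divide $\{1,\dots,m\}$ into consecutive *groups* of size $k$, with the last possibly smaller.

First consider members contained in one group. Each such member other than a singleton is partitioned by the maximal members strictly inside it, and the nesting depth is at most $k$. Repeated composition gives $2k$-formulas, with at most $2m$ contrasts in total. This finishes the proof if $m\le k$.

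Otherwise, apply Step 1 in both directions inside each group, using at most $2m$ contrasts. For a remaining member $P$, let $P'$ be the union of the groups contained in it. Then $P$ consists of a suffix of a group, $P'$, and a prefix of a group, some possibly empty.

The nonempty sets $P'$ form a laminar family of intervals on at most $2m/k$ groups, so there are at most $4m/k$ of them. Apply Step 2 to the group means, and compose with the formulas for whole groups. This gives $O(k)$-formulas for all $P'$ with $O(m+m\alpha_k(m)/k)$ contrasts. Three further contrasts for each $P$ combine its three parts. ∎

### A.7 Proof for Lemma 3.8

We need a gluing observation. Suppose that a tree is split into subtrees by deleting edges whose ends belong to $B$, and that $B$ meets each subtree in a median-closed set. Then $B$ is median-closed. Indeed, the median of three points of $B$ lies in one subtree. It is also the median of their nearest points in that subtree, and these belong to $B$.

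We build $\mathcal T'$ one scale at a time. When $2^j$ is smaller than every edge length, there are no edges and $B_j=V$. At stage $j$, we maintain three properties:

- the components have the same node sets as the $j$-components of $\mathcal T$;
- $B_j$ meets each component in a median-closed set, within $2^j/4$ of every node of that component;
- $d_{\mathcal T}\le2d_{\mathcal T'}$ on each component.

To pass from $j-1$ to $j$, consider each edge $uv$ of $\mathcal T$ of length $\ell\in(2^{j-1},2^j]$. Choose $u',v'\in B_{j-1}$ in the stage-$(j-1)$ components of $u,v$, within distance $2^{j-1}/4\le\ell/4$ of them. Add an edge $u'v'$ of length $\ell$. Then
$$d_{\mathcal T'}(u,v)\le\tfrac32\ell,\qquad d_{\mathcal T}(u',v')\le\ell+2\big(\tfrac\ell4+\tfrac\ell4\big)=2\ell.$$
The first and third properties are preserved.

In each resulting component $\mathcal C$, the set $B_{j-1}\cap\mathcal C$ is median-closed by the gluing observation. Choose a maximal subset of it with pairwise distances greater than $2^j/8$. Let $B_j\cap\mathcal C$ consist of this subset and the branching nodes of the subtree it spans. This set is median-closed and contained in $B_{j-1}$. Every node of $\mathcal C$ is within $2^{j-1}/4+2^j/8=2^j/4$ of it. This proves the second property, and hence ii).

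An edge longer than $2^j$ is added at a stage $i>j$, so its ends lie in $B_{i-1}\subset B_j$. The gluing observation now gives i).

Suppose that the separated subset of $\mathcal C$ has $q\ge2$ points. Regard the edges as line segments. The balls of radius $2^j/16$ about these points are disjoint, and each contains length at least $2^j/16$ of $\mathcal C$. Hence
$$|B_j\cap\mathcal C|\le2q\le32\sum_{e\subset\mathcal C}\ell_e2^{-j}.$$
Since $\sum_{j:\,2^j\ge\ell_e}\ell_e2^{-j}\le2$, this proves iii).

So far, $\frac12d_{\mathcal T}\le d_{\mathcal T'}\le\frac32d_{\mathcal T}$. Double all lengths in $\mathcal T'$ and shift the index $j$ by one. ∎

### A.8 Proof for Theorem 3.9

The expression $\sum_ia_i|\langle g_i,\xi\rangle|$ is the support function of the *zonotope*
$$Z=\Big\{\sum_ic_ig_i:\ |c_i|\le a_i\Big\}$$
with *generators* $g_i$. For linear features, (2) is thus equivalent to $\mathbb L_\rho\subset Z\subset K\mathbb L_\rho$. We construct such zonotopes for all $\rho$ from one set of generators.

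Take $\mathcal T'$ from Lemma 3.8. A penalty on $\mathcal T$ is also a penalty on $\mathcal T'$, and
$$\mathbb L_\rho(\mathcal T)\subset\mathbb L_\rho(\mathcal T')\subset3\mathbb L_\rho(\mathcal T).$$
We may therefore work on $\mathcal T'$.

*Step 1: cells and segments.* A *cell* at scale $j$ is a component $Q$ left after deleting the nodes of $B_j$. Its set of neighbours $\partial Q\subset B_j$ has one or two elements, since the median of three neighbours would lie in $Q$. Every node of $Q$ is within $2^j/4$ of $\partial Q$, and every edge meeting $Q$ has length at most $2^j$. Two neighbours are therefore at distance at most $\frac32\cdot2^j$, and
$$\operatorname{diam}(Q\cup\partial Q)\le2\cdot2^j.$$

A *$j$-segment* is a path between two nodes of $B_j$ with no interior node in $B_j$. It is either a single edge or the path between the two neighbours of a cell. The $j$-segments are internally disjoint. They form the edges of a tree $\mathcal T_j$ on $B_j$ that carries the induced metric.

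Let $E_j$ extend a function from $B_j$ to $V$, affinely along each segment and constantly along all other edges. This operator increases neither the maximum norm nor the Lipschitz constant.

Each $(j+1)$-segment is a concatenation of $j$-segments. Hence the edge sets of the segments of all scales form a laminar family, whose maximal members partition the edges. Number and orient the edges consecutively along each maximal segment. Every segment is then an interval, and we apply Lemma 3.7 to this family.

Let $H_e$ be the side of the tree into which $e$ points. Substituting $F_e=\xi(H_e)$ turns each contrast into a linear feature. This gives $O(n+n\alpha_k(n)/k)$ generators. We also include the indicators of both sides of every edge.

*Step 2: zonotopes for cells.* Let $\mathbb L_Q$ be the set of 1-Lipschitz functions vanishing outside a cell $Q$. Let $P$ be the segment through $Q$, taken to be empty if there is none. Each other edge $e$ meeting $Q$ has a side $X_e\subset Q$. The elements of $\mathbb L_Q$ are exactly the functions
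$$\sum_{e\in P}c_e1_{H_e}+\sum_{e\notin P}c_e1_{X_e},\qquad|c_e|\le\ell_e,\quad\sum_{e\in P}c_e=0,$$
where $e$ ranges over the edges meeting $Q$. By linear programming duality, the support function of $\mathbb L_Q$ is
$$\operatorname{osc}_P(F)+\sum_{e\notin P}\ell_e|\xi(X_e)|.$$
Replacing the first term, when present, by its $O(k)$-formula gives a zonotope $Z_Q$ with $\mathbb L_Q\subset Z_Q\subset O(k)\mathbb L_Q$. It uses only the generators of Step 1. Its elements vanish outside $Q$, are $O(k)$-Lipschitz, and are bounded by $O(k)2^j$.

*Step 3: zonotopes for the nets.* For a $j$-component $\mathcal C$, the set $B_j\cap\mathcal C$ is a subtree of $\mathcal T_j$. Root it, and let $h$ be the distance from its root. On this subtree, the functions
$$\theta_i=\big(1-|2^{-j}h-i|\big)_+,\qquad i=0,1,2,\dots,$$
sum to 1, and at most two are nonzero at any node.

A *band* $R$ is a connected component of $\{\theta_i>0\}$, labelled by $i$. Write $\theta_R=\theta_i1_R$, extended by zero to $B_j$. Let $v_R$ be the node of $R$ nearest to the root. All of $R$ lies within $2\cdot2^j$ of $v_R$. Define
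$$Z_R=\big\{E_j(\theta_Ru):\ u\text{ is 1-Lipschitz on }R,\ |u(v_R)|\le2^j\big\}.$$
The value $u(v_R)$ and the increments of $u$ along the edges of $R$ range independently over symmetric intervals. Thus $Z_R$ is a zonotope with $|R|$ generators.

Here $|u|\le3\cdot2^j$, so $\theta_Ru$ is 4-Lipschitz along the edges of $R$. On an edge $xy$ of $\mathcal T_j$ with $x\in R$ and $y\notin R$, we have $\theta_R(x)\le2^{-j}d_{\mathcal T'}(x,y)$. Indeed, either $y\in\mathcal C$ and $\theta_i(y)=0$, or the edge is longer than $2^j$. Hence all elements of $Z_R$ are 4-Lipschitz and bounded by $3\cdot2^j$. They vanish outside the union of $R$ and its adjacent cells.

If $|B_j\cap\mathcal C|=1$, the only generator is $1_{\mathcal C}$. The components form a laminar family, so there are at most $2n$ such generators. Otherwise $\mathcal C$ contributes at most $2|B_j\cap\mathcal C|$ generators at scale $j$. By Lemma 3.8 iii), these total at most $128n$. This proves the claimed number of features. None of them depends on $\rho$.

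*Step 4: decomposition at one scale.* Call the cells and bands of scale $j$ its *patches*. The *support* of a cell is the cell itself. The support of a band is its union with the adjacent cells, and has diameter at most $8\cdot2^j$. Each node lies in at most five supports of a given scale.

If $f$ is 1-Lipschitz and $|f|\le2^j$, then
$$f=\sum_Q(f-E_jf)1_Q+\sum_RE_j(\theta_Rf),\tag{9}$$
and the terms belong to $2Z_Q$ and $Z_R$, respectively. If a term is nonzero, the entire support of its patch lies within $8\cdot2^j$ of a node where $f\ne0$.

*Step 5: an arbitrary penalty.* Call a patch of scale $j$ *active* if $2^{j+3}\le\rho\le2^{j+7}$ throughout its support. Put
$$Z=128\sum_{\text{active patches }Y}Z_Y.$$
Each node lies in at most 25 active supports, so each edge meets at most 50. Every element of an active $Z_Y$ is $O(k)$-Lipschitz and bounded pointwise by $O(k)\rho$. Hence $Z\subset O(k)\mathbb L_\rho$.

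For the other inclusion, let $\chi_j$ be the piecewise linear hat that equals 1 at $2^{j+5}$ and vanishes outside $(2^{j+4},2^{j+6})$. These hats sum to 1 on $(0,\infty)$, and $\chi_j$ is $2^{-j-4}$-Lipschitz.

Given $f\in\mathbb L_\rho$, put $f_j=f\,\chi_j(\rho)$. Then $f=\sum_jf_j$ and $|f_j|\le2^{j+6}$. If $\chi_j(\rho(x))>0$, then for every $y$,
$$|f_j(x)-f_j(y)|\le|f(x)|\,\big|\chi_j(\rho(x))-\chi_j(\rho(y))\big|+|f(x)-f(y)|\le5\,d_{\mathcal T'}(x,y).$$
So $f_j$ is 5-Lipschitz, and (9) applies to $f_j/64$.

Where $f_j\ne0$, we have $16\cdot2^j<\rho<64\cdot2^j$. On the support of any patch with a nonzero term, it follows that $8\cdot2^j<\rho<72\cdot2^j$. Every such patch is active, and therefore $f\in Z$. ∎

**Remark A.1.** For one constant penalty $t$, define the bands of Step 3 directly on the whole tree $\mathcal T$, with $t$ in place of $2^j$ and the identity in place of $E_j$. Each node lies in at most two bands, so $\mathbb L_t\subset\sum_RZ_R\subset16\,\mathbb L_t$. Thus $2n$ features depending on $t$ give distortion 16.

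### A.9 Proof for Proposition 3.10

At least half of the nodes have degree at most two. Since $\mathcal T$ is bipartite, they include an independent set $I$ with $|I|\ge n/4$. Form $\mathcal T'$ by deleting the leaves in $I$ and suppressing the degree-two nodes in $I$, adding the two incident lengths.

Let $E$ extend functions from $\mathcal T'$ to $\mathcal T$, by copying the neighbour's value at a deleted leaf and interpolating affinely at a suppressed node. Then $E\,\mathbb L_t(\mathcal T')\subset\mathbb L_t(\mathcal T)$.

For $v\in I$, let $\ell_v$ be its shortest incident length. If $f\in\mathbb L_t(\mathcal T)$, both $f(v)$ and $Ef(v)$ are within $\ell_v$ of the value at the nearest neighbour. Thus $|f(v)-Ef(v)|\le2\min\{t,\ell_v\}$.

By Lemma 3.2, a closed form of distortion $K$ on $\mathcal T'$ gives zonotopes $Z'_t$ with $N'$ common generators and $\mathbb L_t(\mathcal T')\subset Z'_t\subset K\mathbb L_t(\mathcal T')$. Set
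$$Z_t=EZ'_t+\Big\{\sum_{v\in I}c_v1_{\{v\}}:\ |c_v|\le2\min\{t,\ell_v\}\Big\}.$$
This zonotope contains $\mathbb L_t(\mathcal T)$. Its second summand lies in $2\mathbb L_t(\mathcal T)$, because $I$ is independent. Hence $Z_t\subset(K+2)\mathbb L_t(\mathcal T)$, and its $N'+|I|$ generators do not depend on $t$. ∎

### A.10 Proof for Theorem 3.1

Adding Proposition 3.4 and Theorem 3.6 gives $\Psi\le264\,K(P_n,N)$. It remains to prove the upper bound.

*Case 1: $N\ge2C_0n$.* Apply Theorem 3.9 with $k=\max\{\alpha(N,n),16C_0\}$. Since $\alpha_k(n)\le8N/n$, it uses at most $C_0n+N/2\le N$ features. Its distortion is at most $16C_0^2\,\alpha(N,n)$, on all penalties.

*Case 2: $N=n+m<2C_0n$.* Apply Proposition 3.10 repeatedly, until the number $n'$ of nodes satisfies $n'=1$ or $2C_0n'\le m$. This takes $O(1+\log\frac N{m+1})$ rounds.

If $n'=1$, one feature represents the norm exactly. Otherwise, Case 1 gives a closed form on the contracted tree with $2C_0n'\le m$ features and distortion $O(\alpha(2C_0n',n'))$. Since $n'\le n$ and $\lceil N/n\rceil\le2C_0$, we have $\alpha(2C_0n',n')\le\alpha(N,n)$.

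Undoing the contractions adds $n-n'$ features in total, and adds 2 to the distortion per round. The result has at most $N$ features and distortion $O(\Psi)$. ∎

### A.11 Proof for Proposition 3.11

Let $g_i=1_{S_i}$. Fix a power of two $1\le s\le n/2$, and write $a_i=a_i(s)$. Constant features vanish on the measures $\psi_q$ of §A.2, so we omit them. Every other feature separates the ends of some edge. Applying (2) to the Dirac masses at these ends gives $a_i\le K$.

Put
$$u_i=\operatorname{var}(g_i)+|g_i|_1/s,\qquad\eta_i(s)=\min\{r_i/s,\ s/r_i\}.$$
Then $\min\{\operatorname{var}(g_i),|g_i|_1/s\}\le u_i\eta_i(s)$, and (4) gives $\sum_ia_iu_i\le2Kn$.

Take $\xi=\sum_qc_q\psi_q$ with independent uniform signs $c_q$. By (6), $\|\xi\|_s\ge n/8$. Since $|\langle g_i,\psi_q\rangle|\le1$, inequality (5) gives
$$\mathbb E|\langle g_i,\xi\rangle|\le\Big(\sum_q\langle g_i,\psi_q\rangle^2\Big)^{1/2}\le\sqrt{u_i\eta_i(s)}.$$
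By (2) and the Cauchy–Schwarz inequality,
$$\frac{n^2}{64}\le\Big(\sum_ia_iu_i\Big)\Big(\sum_ia_i\eta_i(s)\Big)\le2K^2n\sum_i\eta_i(s).$$
There are $\lfloor\log_2n\rfloor$ choices of $s$, and $\sum_s\eta_i(s)\le4$ for each $i$. Summing over $s$ gives $n\lfloor\log_2n\rfloor\le512K^2N$. ∎
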